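# The Metric Entropy of Residual Networks and Neural ODEs With Applications to Pruning and Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The size of the class of shallow ReLU networks with bounded weights is known precisely. For residual networks and neural ODEs, which compose arbitrarily many such networks, the available estimates that are uniform in depth and width are of Monte Carlo order. We determine the correct order. Consider residual networks with $d$ inputs, a state of dimension $D$, a bound on the total size of the weights, and any depth and width. For $d\ge3$, their metric entropy is at most $(\sqrt D/\epsilon)^{2d/(d+3)}$ up to logarithms. This is sharp in both $\epsilon$ and $D$ when $D$ is at most a small power of $1/\epsilon$. For fixed $D$, the exponent of $\epsilon$ is correct for every $d\geq1$, and it is the exponent of a single hidden layer. As a consequence, the minimax regression rate is $n^{-(d+3)/(2d+3)}$ up to logarithms. For $d\geq3$ we also prove that every such network can be pruned to $N$ neurons with the optimal uniform error $N^{-1/2-3/(2d)}$, again up to logarithms.

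## 1. Introduction

When a network has more parameters than there are data, its capacity has to be measured by the size of its weights. For one hidden layer, the resulting theory is essentially complete. Sampling neurons gives the Monte Carlo approximation rate $N^{-1/2}$ [1]. The true rate for ReLU networks with $d$ inputs is $N^{-1/2-3/(2d)}$ [16, 22, 23]. The metric entropy has order $\epsilon^{-2d/(d+3)}$ [23], and the minimax squared error in regression is $n^{-(d+3)/(2d+3)}$ up to logarithms [19].

What replaces these exponents when shallow networks are composed many times? For residual networks and their continuous limits, E, Ma and Wang [5] and E, Ma and Wu [6] prove approximation and Rademacher bounds of essentially Monte Carlo order. They use path norms that are related, but not identical, to the norm used below. Marion [15] bounds the generalization error of neural ODEs of fixed width whose parameters are Lipschitz in time. For feedforward networks of unbounded width, the bounds in [2, 7, 17] are also of Monte Carlo type. Such estimates correspond to entropy $\epsilon^{-2}$ and risk $n^{-1/2}$. To our knowledge, it has remained open where residual networks of unbounded depth lie between these bounds and the shallow ones.

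We answer this question starting from an idea of Kang and Gong [12]. They regard a numerical solution of an ODE as a compositional function, substitute simpler functions for its nodes, and control the result through Lipschitz constants of the part of the graph that follows each node. Their purpose is to construct networks. We use the same viewpoint to describe a given network with few bits or few neurons.

Our contributions are as follows. 1) We prove that residual networks of any depth and width, with a fixed state dimension, have the entropy exponent of shallow networks. 2) For $d\ge3$ we find the sharp dependence on the state dimension. 3) We obtain the optimal approximation rate in the number of neurons for $d\geq 3$, and the minimax regression rate for all $d$. All these statements hold up to logarithmic factors.

## 2. One block vs. many blocks: what does depth cost?

Consider $\dot{\mathbf z}=\mathbf v(t,\mathbf z)$ in $\mathbb R^D$, where each $\mathbf v(t,\cdot)$ is a shallow network with bounded weights. Following [12], one can take $1/\epsilon$ Euler steps and approximate each step separately. With the best shallow approximation, this costs
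$$\epsilon^{-1}\cdot\epsilon^{-2D/(D+3)}$$
neurons. Our bound is $\epsilon^{-2d/(d+3)}$. The number of steps disappears, and the input dimension replaces the state dimension in the exponent.

Two facts explain the saving. First, every neuron, however deep, is a difference of two Lipschitz convex functions of the input. For any distribution of such functions, there is an interpolation operator on $O(\lambda^d)$ points whose remainder has mean square $O(\lambda^{-3})$ at each point. Thus a sum of neurons can be recovered from a few of its values and a small sample of its terms.

Second, the sampled neurons are themselves sums of earlier neurons and must be described as well, but most of them are needed only roughly. We organize this recursion as a Picard iteration in which each step doubles the accuracy.

Several ingredients are borrowed. Sampling after interpolation is the method of [14, 16, 22, 23] for shallow networks, where the neurons form a fixed finite-dimensional family. Our neurons do not, so the operator is adapted to the network through the approximation of convex functions due to Dudley and Bronshtein [3, 4]. Sampling differences of successive approximations is the multilevel Monte Carlo method [9, 10], and its combination with Picard iteration is due to [8, 11]. The halving argument in Section 5 follows [16, 22].

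Section 3 contains the definitions and four propositions. The entropy bounds are proved in Section 4. Pruning and regression are treated in Sections 5 and 6.

## 3. Residual networks as compositional functions

Throughout, $V>0$ is fixed. Positive constants $C,c$ depend only on $d$ and $V$ and may change from line to line. A subscript $D$ allows dependence on $D$.

| Notation | Meaning |
|---|---|
| $Q$, $\sigma$ | the cube $[0,1]^d$, the function $\max\{t,0\}$ |
| $\Vert\cdot\Vert$, $\Vert\cdot\Vert_*$ | a $p$-norm on $\mathbb R^D$, $1\le p\le\infty$, and its dual |
| $\Vert f\Vert_X$ | the maximum of $\vert f\vert$ on $X\subseteq Q$ |
| $H(\mathcal F,\epsilon)$ | the logarithm of the least number of uniform $\epsilon$-balls covering $\mathcal F$ |
| $\rho$, $A$ | the numbers $2d/(d+3)$ and $2e^V$ |

### 3.1 Networks and flows

**Definition 1** (Residual network). Let $\mathbf z_0:Q\to\mathbb R^D$ be affine with $\|\mathbf z_0(\mathbf x)\|\le1$, and let $\|\mathbf c\|_*\le1$. A residual network computes $f=\mathbf c\cdot\mathbf z_K$, where
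$$\mathbf z_k=\mathbf z_{k-1}+\mathbf v_k(\mathbf z_{k-1}),\qquad \mathbf v_k(\mathbf z)=\sum_{i\in\text{block }k}\mathbf a_i\,\sigma(\mathbf w_i\cdot\mathbf z+b_i).$$
Put $V_k=\sum_{i\in\text{block }k}\|\mathbf a_i\|(\|\mathbf w_i\|_*+|b_i|)$. The *variation* of the network is $\sum_kV_k$. The class $\mathcal F(D,V)$ is the uniform closure of the outputs of all networks of variation at most $V$. The depth $K$ and the block sizes are unrestricted.

For $p=2$, after rescaling each neuron optimally, the sum of the squared weights in the blocks is within a factor $2$ of the variation. So the variation is the quantity that weight decay controls. The class also contains compositions of finitely many vector valued shallow networks with fixed intermediate dimensions, as in [18], for suitable $D$ and $V$. One lets each factor write into fresh coordinates.

**Definition 2** (Flow). A flow of variation at most $V$ is a function $\mathbf c\cdot\mathbf z(1)$, where $\mathbf z(0)=\mathbf z_0(\mathbf x)$ and
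$$\dot{\mathbf z}=\mathbf v(t,\mathbf z)=\int\mathbf a\,\sigma(\mathbf w\cdot\mathbf z+b)\,d\pi_t,\qquad \int_0^1\!\!\int\|\mathbf a\|(\|\mathbf w\|_*+|b|)\,d\pi_t\,dt\le V.$$
Here $\pi_t$ is a measurable family of nonnegative measures on the parameters $(\mathbf a,\mathbf w,b)$.

By Grönwall's inequality, the states of networks and flows have norm at most $e^V$.

### 3.2 Propagation of errors

The next proposition is a form of the error propagation estimates in [12]. It involves signed partial sums of local errors, so that these errors may cancel.

**Proposition 1.** *Consider a network of variation at most $V$. If $\mathbf y_0,\dots,\mathbf y_K$ satisfy*
$$\Big\|\mathbf y_k-\mathbf z_0-\sum_{l=1}^k\mathbf v_l(\mathbf y_{l-1})\Big\|\le\delta,\qquad 0\le k\le K,$$
*then $\|\mathbf y_k-\mathbf z_k\|\le\delta e^V$ for all $k$.*

*Proof.* The map $\mathbf v_l$ is $V_l$-Lipschitz. Hence $e_k=\|\mathbf y_k-\mathbf z_k\|$ satisfies $e_k\le\delta+\sum_{l\le k}V_le_{l-1}$. Induction gives $e_k\le\delta\prod_{l\le k}(1+V_l)$. ♦

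**Proposition 2.** *Every flow of variation at most $V$ belongs to $\mathcal F(D,V)$.*

*Proof.* Divide $[0,1]$ into $K$ intervals $[t_{k-1},t_k]$, each carrying variation at most $V/K$. Normalize the neuron parameters to a compact set and discretize them. This gives a finite block $\mathbf v_k$ with $V_k\le V/K$ that is within $K^{-2}$ of $\int_{t_{k-1}}^{t_k}\mathbf v(t,\cdot)\,dt$ on the ball of radius $e^V$.

The state moves by at most $e^VV/K$ in each interval. So $\mathbf y_k=\mathbf z(t_k)$ satisfies the hypothesis of Proposition 1 with $\delta=(V^2e^V+1)/K$. Let $K\to\infty$. ♦

We next rewrite a network in a form in which depth and width no longer appear.

**Definition 3** (Neuron system). Partition $[0,1]$ into finitely many half-open intervals and the point $1$. Each $s\in[0,1]$ has a *label* $(\alpha_s,\mathbf w_s,\hat{\mathbf a}_s,t_s)$, which is constant on each piece. The function $\alpha_s$ is affine with $\|\alpha_s\|_Q\le1$. The vectors satisfy $\|\mathbf w_s\|_*\le1$ and $\|\hat{\mathbf a}_s\|\le1$. The number $t_s\ge0$ is at most the left endpoint of the piece containing $s$. Functions $g_s$ on $Q$ are defined, one piece after another, by
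$$g_s=\alpha_s+V\int_0^{t_s}(\mathbf w_s\cdot\hat{\mathbf a}_r)\,\sigma(g_r)\,dr.\tag{1}$$

Every network of variation at most $V$ gives such a system with $f=g_1$. Rescale the neurons so that $\|\mathbf w_i\|_*+|b_i|=1$, and write
$$\mathbf a_i=V\mu_i\hat{\mathbf a}_i,\qquad \|\hat{\mathbf a}_i\|\le1,\quad\mu_i\ge0,\quad\sum_i\mu_i=1.\tag{2}$$
Give the neurons consecutive intervals of lengths $\mu_i$, in the order of their blocks. Let $\alpha_i=\mathbf w_i\cdot\mathbf z_0+b_i$, and let $t_i$ be the total mass of the blocks before that of $i$. Then $g_i$ is the argument of the $i$-th activation. The output corresponds to $s=1$, with $\mathbf w=\mathbf c$, $b=0$ and $t=1$.

### 3.3 Differences of convex functions

Let $\mathcal D(a)$ be the set of functions $u-v$ on $Q$, where $u$ and $v$ are convex, bounded in absolute value by $a/2$, and $a/2$-Lipschitz for the Euclidean norm $|\cdot|$. This set is compact, convex and symmetric, and $\mathcal D(a)+\mathcal D(a')\subseteq\mathcal D(a+a')$. Bronshtein's theorem on bounded Lipschitz convex functions [3] gives
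$$H(\mathcal D(A),\epsilon)\le C\epsilon^{-d/2}.\tag{3}$$

**Proposition 3.** *In a neuron system, $g_s$ and $\sigma(g_s)$ belong to $\mathcal D(A)$ for every $s$.*

*Proof.* Since $\sigma(u-v)=\max\{u,v\}-v$, the activation maps $\mathcal D(a)$ into itself. Also $\alpha_s\in\mathcal D(2)$. If $g_r\in\mathcal D(2e^{Vt_r})$ on all earlier pieces, then (1) puts $g_s$ in $\mathcal D(a)$ with
$$a=2+V\int_0^{t_s}2e^{Vr}dr=2e^{Vt_s}\le A.\qquad♦$$

**Proposition 4** (Adapted interpolation). *Let $X\subset Q$ be finite and $\lambda\ge1$. There is a family $\mathcal P_\lambda$ of linear operators on $\mathbb R^X$ with the following properties.*

1. *$\log|\mathcal P_\lambda|\le C\lambda^d\log(2\lambda)$.*
2. *For each $\Pi\in\mathcal P_\lambda$ there is $Y\subseteq X$ with $|Y|\le C\lambda^d$ and $\|\Pi f\|_X\le(d+1)\|f\|_Y$ for all $f$.*
3. *For every random function $F$ taking finitely many values in $\mathcal D(1)$, some $\Pi\in\mathcal P_\lambda$ satisfies*
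$$\mathbb E\,|(F-\Pi F)(\mathbf x)|^2\le C\lambda^{-3}\quad\text{for all }\mathbf x\in X.$$

*Proof.* Write $F=U-W$ as in the definition of $\mathcal D(1)$, and put $u=\mathbb E(U+W)$. This function is convex and $1$-Lipschitz. Choose subgradients $\mathbf q(\mathbf x)$ of length at most $1$, and set $T(\mathbf x)=\mathbf x+\mathbf q(\mathbf x)$. Monotonicity of subgradients gives
$$|T(\mathbf x)-T(\mathbf y)|^2\ge|\mathbf x-\mathbf y|^2+|\mathbf q(\mathbf x)-\mathbf q(\mathbf y)|^2.$$
Choose $Y_0\subseteq X$ of size at most $C\lambda^d$ such that $T(Y_0)$ is a $1/\lambda$-net of $T(X)$. Let $\ell_{\mathbf y}$ be the supporting affine function of $u$ at $\mathbf y$ with slope $\mathbf q(\mathbf y)$. For each $\mathbf x\in X$, some $\mathbf y\in Y_0$ satisfies $|\mathbf x-\mathbf y|\le1/\lambda$ and
$$0\le u(\mathbf x)-\ell_{\mathbf y}(\mathbf x)\le(\mathbf q(\mathbf x)-\mathbf q(\mathbf y))\cdot(\mathbf x-\mathbf y)\le\lambda^{-2}.$$

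Using fixed nets of size at most $(2\lambda)^C$, round $\mathbf y$ to $\tilde{\mathbf y}$ within $1/\lambda$, and $\ell_{\mathbf y}$ to $\tilde\ell_{\mathbf y}$ within $\lambda^{-2}$ on $Q$. Assign $\mathbf x$ to the first $\mathbf y$ that maximizes $\tilde\ell_{\mathbf y}(\mathbf x)$ among those with $|\mathbf x-\tilde{\mathbf y}|\le2/\lambda$. This partitions $X$ into cells of diameter at most $4/\lambda$. On the cell of $\mathbf y$ we have $u-\ell_{\mathbf y}\le3\lambda^{-2}$.

In each nonempty cell, choose by a fixed rule points $\mathbf y_0,\dots,\mathbf y_k$ that span a simplex of maximal volume in the affine hull of the cell. By Cramer's rule, the barycentric coordinates $\theta_i(\mathbf x)$ of a point of the cell satisfy $|\theta_i(\mathbf x)|\le1$. Define $\Pi f(\mathbf x)=\sum_i\theta_i(\mathbf x)f(\mathbf y_i)$. This operator is determined by the list of pairs $(\tilde{\mathbf y},\tilde\ell_{\mathbf y})$. Letting $\mathcal P_\lambda$ be the family of operators so obtained proves parts 1 and 2.

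Fix $\mathbf x$, and let $\bar{\mathbf x}$ be the average of $\mathbf x,\mathbf y_0,\dots,\mathbf y_k$. The linear functional
$$G(h)=h(\mathbf x)+\sum_ih(\mathbf y_i)-(k+2)h(\bar{\mathbf x})$$
vanishes on affine functions, and so does $h-\Pi h$. If $h$ is convex and Lipschitz, subtracting a supporting function at $\bar{\mathbf x}$ makes it nonnegative and zero at $\bar{\mathbf x}$. Hence $|(h-\Pi h)(\mathbf x)|\le G(h)$. Applying this to $U$ and $W$,
$$\mathbb E|(F-\Pi F)(\mathbf x)|\le G(u)=G(u-\ell_{\mathbf y})\le3(d+2)\lambda^{-2}.$$
The bound on the diameter gives $|(F-\Pi F)(\mathbf x)|\le4(d+1)/\lambda$ for every value of $F$. Multiplying the two estimates proves part 3. ♦

## 4. Metric entropy

**Theorem 1.** *Let $0<\epsilon\le1/2$ and $D\ge1$.*

1. *If $d\ge3$, then $H(\mathcal F(D,V),\epsilon)\le C(\sqrt D/\epsilon)^{\rho}\log^9(D/\epsilon)$.*
2. *If $d\le2$, then $H(\mathcal F(D,V),\epsilon)\le C_D\,\epsilon^{-\rho}\log^9(1/\epsilon)$.*

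**Remark 1.** No regularity of the weights with respect to depth or time is assumed. The constants in the proof grow exponentially with $V$, as the Lipschitz constant of the network may.

*Proof of Theorem 1.* It suffices to take $\epsilon=2^{-J}$ and to describe every output within $C\epsilon$ using the stated number of bits. If $d=1$, or if $D>\epsilon^{-2d/3}$, the claim follows from (3) and Proposition 3. Otherwise, put
$$\Lambda=(D/\epsilon^2)^{1/(d+3)},\qquad L=J+\lceil\log_2D\rceil,\qquad\eta_l=2^{-l}.$$
Then $\Lambda^d=(\sqrt D/\epsilon)^\rho$ and $\epsilon^{-2}\Lambda^{-3}=\Lambda^d/D\ge1$. Let $B=1$ if $d\ge3$, and $B=D$ if $d=2$. Fix an $\epsilon$-net $X$ of $Q$ with $\log|X|\le CL$.

*Step 1: rounding the labels.* Take the neuron system of a network. Round $t_s$ down to a multiple of $\epsilon$. Round the coordinates of $\mathbf w_s$ and $\hat{\mathbf a}_s$ toward zero to multiples of $\epsilon/D$. Replace $\alpha_s$ by a nearest element of a fixed $\epsilon$-net of the admissible affine functions.

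The result is again a neuron system. By (1), the uniform change $e(s)$ in $g_s$ satisfies $e(s)\le C\epsilon+V\int_0^se$, so $e(s)\le C\epsilon$. We work with the rounded system from now on. Each label takes $CDL$ bits. Each $[0,t_s)$ is the disjoint union of a family $\mathcal I_s$ of at most $J$ dyadic intervals, whose lengths are distinct and at least $\epsilon$.

*Step 2: the iteration.* Put $A_1=A+8V$ and $C_0=3A_1e^{8V}$. For $1\le j<J$, draw a sample $S_j$ consisting of $M=\lceil C_2L\rceil$ groups, each with
$$n_j=\big\lceil C_1B^2L^4\epsilon^{-2}\min\{\eta_j^2,\Lambda^{-3}\}\big\rceil$$
points. All points are independent and uniform in $[0,1)$. The constants $C_1,C_2$ are chosen in Step 3. Put $S_J=\{1\}$.

We define approximations $g_s^l\in\mathcal D(A)$ for all $s$ and $0\le l\le J$, starting with $g_s^0=0$. The function $g_s^l$ will depend on $s$ only through its label, and on the samples only through $S_1,\dots,S_{l-1}$. Once levels $j-1$ and $j$ are defined, let
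$$\Delta_r^j=\sigma(g_r^j)-\sigma(g_r^{j-1})$$
if this difference has $X$-norm at most $C_0\eta_j$, and let $\Delta_r^j=0$ otherwise.

Consider $1\le j<l$, a dyadic interval $I$, and a vector with $\|\mathbf w\|_*\le1$. Put
$$h_r=(\mathbf w\cdot\hat{\mathbf a}_r)\Delta_r^j,\qquad F=\int_Ih_r\,dr,$$
$$y=\frac{\epsilon\sqrt{|I|}}{\eta_l}\le1,\qquad\lambda=\max\{1,\Lambda y^{2/3}\},\qquad\zeta=\frac{\eta_l}{BL^2}.\tag{4}$$
Let $\Pi\in\mathcal P_\lambda$ be given by Proposition 4 for $h_r/(2A)$, with $r$ uniform in $I$. Round the values of $F$ on the associated set $Y$ within $\zeta/(2d+2)$, obtaining $\tilde F$. We call $(\Pi,\tilde F)$ a *record*. It takes at most $CL\lambda^d$ bits. On $X$, define the estimate
$$E(\mathbf w,l,j,I)=\Pi\tilde F+\operatorname*{median}_{\text{groups of }S_j}\ \frac1{n_j}\sum_{r\in\text{group}}\mathbf 1_I(r)\,(h_r-\Pi h_r),\tag{5}$$
where the median is taken at each point separately.

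If $d\ge3$, put $E_s(l,j,I)=E(\mathbf w_s,l,j,I)$. If $d=2$, put $E_s(l,j,I)=\sum_{k=1}^D(\mathbf w_s)_kE(\mathbf e_k,l,j,I)$, where $\mathbf e_k$ are the coordinate vectors. Finally, let $g_s^l$ be an element of $\mathcal D(A)$, chosen by a fixed rule, that is nearest in $X$-norm to
$$\hat g_s^l=\alpha_s+V\sum_{j=1}^{l-1}\sum_{I\in\mathcal I_s}E_s(l,j,I).\tag{6}$$

*Step 3: sampling errors.* Condition on $S_1,\dots,S_{j-1}$. Then the functions $h_r$ and the operator $\Pi$ are fixed, and $S_j$ is independent of them. Each group average in (5) has mean $F-\Pi F$. By parts 2 and 3 of Proposition 4, its variance at any point is at most
$$\frac{C|I|}{n_j}\min\{\eta_j^2,\lambda^{-3}\}
=\frac{C\eta_l^2}{\epsilon^2n_j}\,y^2\min\{\eta_j^2,\lambda^{-3}\}
\le\frac{C\eta_l^2}{\epsilon^2n_j}\min\{\eta_j^2,\Lambda^{-3}\}\le\frac{\zeta^2}{16},$$
provided $C_1$ is large. By Chebyshev's inequality, a group errs by more than $\zeta/2$ with probability at most $1/4$. Hoeffding's inequality and a union bound give
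$$\mathbb P\big(\|E(\mathbf w,l,j,I)-F\|_X>\zeta\big)\le|X|e^{-M/8}.$$

Call $s$ *bad* if this event occurs for one of the at most $BL^3$ estimates that make up its terms $E_s(l,j,I)$. For large $C_2$, each fixed $s$ is bad with probability at most $\epsilon/(4(A+C_0))$. By Markov's inequality, we can fix the samples so that $1$ is not bad and the bad set has measure at most $\epsilon/(A+C_0)$.

*Step 4: propagation.* We claim that, if $s$ is not bad,
$$\|g_s-g_s^l\|_X\le A_1e^{8Vs}\eta_l.\tag{7}$$
This holds for $l=0$. Assume it for all levels below $l$. If $r$ is not bad, no difference $\Delta_r^j$ with $j<l$ was discarded, so $\sum_{j<l}\Delta_r^j=\sigma(g_r^{l-1})$. If $r$ is bad, this sum is still within $A+C_0$ of $\sigma(g_r)$ on $X$.

Compare (1) with (6). The sampling errors contribute at most $V\eta_l$, and the bad set contributes at most $V\epsilon$. Therefore
$$\|g_s-\hat g_s^l\|_X\le V\eta_l+V\epsilon+V\int_0^sA_1e^{8Vr}\,2\eta_l\,dr\le\Big(2V+\frac{A_1}4e^{8Vs}\Big)\eta_l\le\frac{A_1}2e^{8Vs}\eta_l.$$
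Since $g_s\in\mathcal D(A)$, passing to a nearest element at most doubles the error. This proves (7). Both $g_1$ and $g_1^J$ are $A$-Lipschitz, so $\|g_1-g_1^J\|_Q\le C\epsilon$.

*Step 5: counting bits.* For every $l$ and every $s\in S_l$, write down the label of $s$ and the first $J$ binary digits of $s$. Also write down the records used in (6) for $g_s^l$ and $g_s^{l-1}$, listing each record only once.

By induction on $l$, these data determine $g_s^l$, $g_s^{l-1}$ and $\Delta_s^l$ for $s\in S_l$. Indeed, (5) uses only a record, the labels, the digits, and the functions $\Delta_r^j$ with $r\in S_j$ and $j<l$. In particular, the data determine $g_1^J$ with no further reference to the network.

Level $l$ is needed only at points of $S_l$ and $S_{l+1}$. Their number $N_l$ satisfies
$$N_l\le CB^2L^5\min\{(\eta_l/\epsilon)^2,\ \Lambda^d/D\}.\tag{8}$$
Hence all labels and digits take at most $CB^2L^7\Lambda^d$ bits.

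Suppose $d\ge3$. Since $2d/3\ge2$, (4) gives $\lambda^d\le1+\Lambda^d(\epsilon/\eta_l)^2$. By (8), $N_l\lambda^d\le CL^5\Lambda^d$. There are at most $L$ levels, and at each level a point uses at most $L^2$ records of $CL\lambda^d$ bits. The total is at most $CL^9\Lambda^d$.

Suppose $d=2$. Now a record depends on $s$ only through $I$. At level $l$, at most $\min\{N_l,1/\tau\}$ intervals of a given length $\tau$ are used. By (4) and (8),
$$\min\{N_l,1/\tau\}\,\lambda^2\le N_l+\sqrt{N_l/\tau}\;\Lambda^2y^{4/3}\le C_DL^5\Lambda^2(1+y^{1/3}).$$
Summing over $l$, $j$, $\tau$ and the $D$ coordinates gives at most $C_DL^9\Lambda^2$ bits. ♦

**Theorem 2.** *There is $\epsilon_0>0$, depending on $d$ and $V$, with the following property. Let $\epsilon\le\epsilon_0$ and $d+2\le D\le\epsilon^{-1/(2d+8)}$.*

1. *If $d\ge2$, there are at least $\exp(c(\sqrt D/\epsilon)^\rho)$ flows in $\mathcal F(D,V)$ that have $L^2(Q)$ norm at most $C\epsilon$ and pairwise $L^2(Q)$ distance at least $3\epsilon$.*
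2. *If $d=1$, the same holds with $\exp(c\epsilon^{-\rho})$ flows.*

**Remark 2.** The exponent of $\epsilon$ is already attained by shallow networks [23], through nearly orthogonal ridge functions. The new feature is the factor $\sqrt D$. We use the extra coordinates to let each ridge carry about $D$ independent signs.

*Proof of Theorem 2.* Write $\mathbf x=(x_1,\mathbf x')$. Let $m=\lfloor(D-d-1)^{1/(d-1)}\rfloor$ and $P=m^{d-1}\asymp D$. Divide $[0,1]^{d-1}$ into $P$ cubes $T$ of side $1/m$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^{d-1})$ with $0\le\varphi\le1$, and let $\varphi_T$ be its rescaled copy on $T$. For $d=1$, take $m=P=1$ and $\varphi=1$.

Fix a nonzero $\chi\in C_c^\infty((-1,1))$, and put
$$\psi=\chi^{(d+1)},\qquad\Psi(u,v)=\psi(u+v)-\psi(u-v).$$
Let $\lambda\ge\max\{8,m^{2d}\}$. Consider the pairs $(\boldsymbol\nu,k)\in\mathbb Z^{d-1}\times\mathbb Z$ with $0\le\nu_i\le\lambda/(4dm)$ and $\lambda/2\le k\le3\lambda/4$. Their number $R$ satisfies $RP\asymp\lambda^d$. Put
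$$u_{\boldsymbol\nu k}=\lambda x_1+m\boldsymbol\nu\cdot\mathbf x'-k,\qquad\Phi_{T\boldsymbol\nu k}=\Psi(u_{\boldsymbol\nu k},\varphi_T).$$
For signs $\omega_{T\boldsymbol\nu k}=\pm1$, define
$$f_\omega=\frac{c_0}{R\lambda}\sum_{\boldsymbol\nu,k}\Psi\Big(u_{\boldsymbol\nu k},\sum_T\omega_{T\boldsymbol\nu k}\varphi_T\Big)=\frac{c_0}{R\lambda}\sum_{T,\boldsymbol\nu,k}\omega_{T\boldsymbol\nu k}\Phi_{T\boldsymbol\nu k}.\tag{9}$$
The two expressions agree because $\Psi$ is odd in $v$ and the $\varphi_T$ have disjoint supports.

*Realization as a flow.* Start from the state $(\mathbf x/d,0,\dots,0)$. For $|t|\le r$, Taylor's formula reads
$$h(t)=h(-r)\sigma(1)+h'(-r)\sigma(t+r)+\int_{-r}^rh''(b)\sigma(t-b)\,db.$$
It represents $\cos(\boldsymbol\xi\cdot\mathbf x'+\vartheta)$ on the cube with variation $C(1+|\boldsymbol\xi|)^2$. By Fourier inversion, $\varphi_T$ has a representation with variation $Cm^2$. In the first half of the time interval, write the functions $\beta\varphi_T$ into $P$ unused coordinates, where $\beta=c/(Pm^2)$. This takes variation at most $V/2$.

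In the second half, write the first expression in (9) into the last coordinate, using $\psi(t)=\int\psi''(b)\sigma(t-b)\,db$. Each neuron has
$$\|\mathbf w\|_*+|b|\le C(\lambda+P/\beta)\le C\lambda,$$
because $P^2m^2=m^{2d}\le\lambda$. So this phase takes variation at most $Cc_0\le V/2$ if $c_0$ is small. Neither phase reads a coordinate that it changes, so the flow computes $f_\omega$ exactly.

*The Gram matrix.* Let $\Gamma$ be the Gram matrix of the functions $\Phi_{T\boldsymbol\nu k}$ in $L^2(Q)$. Entries with different $T$ vanish. All these functions are supported in $0<x_1<1$, so we may integrate in $x_1$ over $\mathbb R$. For equal $T$ and $\mathbf n=\boldsymbol\nu-\boldsymbol\nu'$, the entry is
$$\frac1{\lambda P}\int\kappa(\mathbf n\cdot\mathbf y+b_{T,\mathbf n}-k+k',\mathbf y)\,d\mathbf y,\qquad\kappa(u,\mathbf y)=\int\Psi(t+u,\varphi(\mathbf y))\Psi(t,\varphi(\mathbf y))\,dt,$$
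where $b_{T,\mathbf n}$ is a constant with $b_{T,0}=0$. In particular, the diagonal entries have a common value $\gamma\asymp1/(\lambda P)$.

By the choice of $\psi$, we have $\kappa=\partial_u^{d+1}\kappa_0$ with $\kappa_0$ smooth and compactly supported. For $\mathbf n\ne0$, integrate by parts $d+1$ times in the coordinate $y_i$ with the largest $|n_i|$. It follows that every entry is at most $C\gamma(1+|\mathbf n|)^{-d-1}$ in absolute value. In a given row, at most $C(1+|\mathbf n|)$ values of $k'$ give a nonzero entry for each $\mathbf n$. Since $\sum_{\mathbf n\in\mathbb Z^{d-1}}(1+|\mathbf n|)^{-d}<\infty$, the absolute row sums are at most $C\gamma$. Hence $\|\Gamma\|_{\rm op}\le C\gamma$.

*Separation.* Put
$$\delta^2=\Big(\frac{c_0}{R\lambda}\Big)^2\gamma RP\asymp P\lambda^{-d-3}.$$
Then $\|f_\omega\|_{L^2}\le C\delta$ for all $\omega$. The Hanson–Wright inequality [20] states that a vector $\boldsymbol\xi$ with independent centered entries bounded by $2$ satisfies
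$$\mathbb P\big(|\boldsymbol\xi^T\Gamma\boldsymbol\xi-\mathbb E\,\boldsymbol\xi^T\Gamma\boldsymbol\xi|>t\big)\le2\exp\big(-c\min\{t^2/\|\Gamma\|_F^2,\ t/\|\Gamma\|_{\rm op}\}\big).$$
Apply it to the difference of two independent uniform sign vectors. The mean is $2\gamma RP$, and we take $t=\gamma RP$. This gives $\mathbb P(\|f_\omega-f_{\omega'}\|_{L^2}<\delta)\le2e^{-c\lambda^d}$. For large $\lambda$, a union bound yields $e^{c\lambda^d}$ functions that are pairwise $\delta$-separated.

Finally, choose $\lambda=c_1(P/\epsilon^2)^{1/(d+3)}$ with $c_1$ such that $3\epsilon\le\delta\le C\epsilon$. Since $m^{2d}\le D^4\le\epsilon^{-2/(d+4)}$, all requirements on $\lambda$ hold for small $\epsilon$. ♦

## 5. Pruning

The description in Theorem 1 uses medians and projections, so it is not itself a residual network. For $d\ge3$, the same exponent can be reached by deleting neurons.

**Theorem 3.** *Let $d\ge3$ and $N\ge2$.*

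1. *In any network of variation at most $V$, one can delete all but at most $N$ neurons and multiply the remaining vectors $\mathbf a_i$ by nonnegative numbers, keeping the variation at most $V$, so that the new states satisfy*
$$\max_k\ \sup_{\mathbf x\in Q}\|\mathbf z_k(\mathbf x)-\tilde{\mathbf z}_k(\mathbf x)\|\le C_DN^{-1/2-3/(2d)}\log^2N.$$
2. *If $D\ge d+2$, some flow in $\mathcal F(D,V)$ has uniform distance at least $c_D(N\log N)^{-1/2-3/(2d)}$ from every network with state dimension $D$, at most $N$ neurons, and variation at most $V$.*

**Remark 3.** By Proposition 2, every flow is approximated at the rate in part 1 by a residual network with $N$ neurons in total. This improves on the Monte Carlo rate in every dimension $d\ge3$.

*Proof of Theorem 3.* We use the partial coloring theorem of Lovett and Meka [13]. If $\mathbf u_j\in\mathbb R^q$ and $\theta_j\ge0$ satisfy $\sum_je^{-\theta_j^2/16}\le q/16$, there is $\boldsymbol\chi\in[-1,1]^q$ with $|\boldsymbol\chi\cdot\mathbf u_j|\le\theta_j|\mathbf u_j|$ for all $j$, and with at least $q/2$ coordinates equal to $\pm1$. (The statement in [13] has $|\chi_i|\ge1-\delta$ for any $\delta>0$. Compactness gives this form.)

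Use the normalization (2), and put $\mathbf h_i=\hat{\mathbf a}_i\sigma(g_i)$. These functions come from the original network and remain fixed throughout. Their coordinates $h_{i,e}$ belong to $\mathcal D(A)$.

We first prove a reduction step. Let $\mu$ be any probability vector whose support has size $m\ge C_D$. We find a probability vector $\mu'$, supported on at most $15m/16$ of these indices, with
$$\max_k\ \sup_Q\Big\|\sum_{i\le k}(\mu_i'-\mu_i)\mathbf h_i\Big\|\le C_Dm^{-1/2-3/(2d)}\log^2m.\tag{10}$$

Choose $q$ indices with $0<\mu_i\le2/m$, where $q\in(m/4,m/2]$ is a power of two. Keep them in their original order. Let $X$ be a $1/m$-net of $Q$ of size at most $Cm^d$, and let $b=C_3\log m$. Consider each dyadic block $I$ of the chosen indices with $|I|\ge b$, and each coordinate $e$. Apply Proposition 4 to $h_{i,e}/A$, with $i$ uniform in $I$ and $\lambda=(|I|/b)^{1/d}$. Denote the resulting operator and point set by $\Pi$ and $Y$.

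Give threshold $0$ to the vector $(\mu_i)$ and to all vectors $(\mathbf 1_I(i)\mu_ih_{i,e}(\mathbf y))_i$ with $\mathbf y\in Y$. Each block length contributes at most $CDq/b$ vectors. So there are at most $q/32$ in total if $C_3$ is large, depending on $D$.

Give threshold $C_D\sqrt{\log m}$ to all vectors
$$\big(\mathbf 1_I(i)\,\mu_i\,(h_{i,e}-\Pi h_{i,e})(\mathbf x)\big)_i,\qquad\mathbf x\in X.$$
There are at most $C_Dm^{d+1}$ of them, so the hypothesis of the coloring theorem holds. Since $d\ge3$, their squared lengths are at most
$$Cm^{-2}|I|\lambda^{-3}=Cm^{-2}|I|^{1-3/d}b^{3/d}\le C_Dm^{-1-3/d}\log m.$$

Take the resulting $\boldsymbol\chi$. After a change of sign, at least $q/4>m/16$ of its coordinates equal $-1$. Put $\mu_i'=(1+\chi_i)\mu_i$ on the chosen indices, and $\mu_i'=\mu_i$ elsewhere. This is a probability vector with the required support.

The function $\sum_{i\in I}\chi_i\mu_ih_{i,e}$ vanishes on $Y$, so $\Pi$ annihilates it. It is therefore bounded on $X$ by $C_Dm^{-1/2-3/(2d)}\log m$. An initial segment of the chosen indices consists of at most $\log_2m$ such blocks and fewer than $2b$ further indices. The latter contribute at most $C_D\log m/m$. Passing from $X$ to $Q$ adds $C_D/m$. This proves (10).

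Repeat the step until at most $N$ indices remain. We may assume that $N$ is large, since otherwise part 1 is trivial. The support sizes decrease geometrically, so the errors (10) sum to at most $C_DN^{-1/2-3/(2d)}\log^2N$. Let $\tilde\mu$ be the final vector, and give the new network the outer weights $V\tilde\mu_i\hat{\mathbf a}_i$. Then
$$\mathbf z_k-\mathbf z_0-\sum_{l\le k}\tilde{\mathbf v}_l(\mathbf z_{l-1})=V\sum_{i\in\text{blocks }1,\dots,k}(\mu_i-\tilde\mu_i)\mathbf h_i.$$
Proposition 1, applied to the new network with $\mathbf y_k=\mathbf z_k$, proves part 1.

For part 2, a normalized network with $N$ neurons has at most $C_DN$ bounded parameters and one of at most $2^N$ divisions into blocks. By Proposition 1, changing each parameter by $\delta$ changes the output by at most $C_DN\delta$. So these networks have entropy at most $C_DN\log(N/\epsilon)$ at radius $\epsilon/4$.

If they approximate every flow within $\epsilon\le\epsilon_0$, then Theorem 2, used with $d+2$ of the coordinates and a smaller $\epsilon_0$ if necessary, gives $c\epsilon^{-\rho}\le C_DN\log(N/\epsilon)$. This fails for $\epsilon=c_D(N\log N)^{-1/\rho}$ with $c_D$ small. Since $1/\rho=1/2+3/(2d)$, part 2 follows. ♦

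## 6. Regression

We observe $n\ge2$ independent pairs $(\mathbf X_i,Y_i)$ with $Y_i=f(\mathbf X_i)+\xi_i$. The inputs have a distribution $P_X$ on $Q$, and the noise is standard normal and independent of them. Define
$$\mathcal R_n=\inf_{\hat f}\ \sup_{f\in\mathcal F(D,V)}\mathbb E\|\hat f-f\|^2_{L^2(P_X)},\qquad r_n=D^{\frac d{2d+3}}\,n^{-\frac{d+3}{2d+3}}.$$

**Theorem 4.**

1. *If $d\ge3$, then $\mathcal R_n\le Cr_n\log^9(Dn)$ for every $P_X$ and every $D$.*
2. *If $d\ge2$, $P_X$ is uniform, and $d+2\le D\le n^{1/(8d+33)}$, then $\mathcal R_n\ge cr_n$.*
3. *For every $d\ge1$, fixed $D\ge d+2$, uniform $P_X$, and large $n$,*
$$c_Dn^{-\frac{d+3}{2d+3}}\le\mathcal R_n\le C_Dn^{-\frac{d+3}{2d+3}}\log^9n.$$

*The same bounds hold when the supremum is restricted to flows.*

*Proof.* The number $r_n$ solves $nr_n=(D/r_n)^{\rho/2}$. All functions in the class are bounded by $A$, so for part 1 we may assume $r_n\le1/4$.

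We use the following oracle inequality, a special case of [21, Lemma 4]. Suppose that $f$ and the members of a finite set $\mathcal G$, with $|\mathcal G|\ge3$, are bounded by $A$. Then least squares over $\mathcal G$ has risk at most
$$4\min_{g\in\mathcal G}\|g-f\|_{L^2(P_X)}^2+CA^2\frac{\log|\mathcal G|}n.$$
Take for $\mathcal G$ a $2\sqrt{r_n}$-net inside $\mathcal F(D,V)$. By Theorem 1, we can arrange $\log|\mathcal G|\le Cnr_n\log^9(Dn)$. This proves part 1, and the same argument gives the upper bound in part 3.

For part 2, put $\epsilon^2=c_2r_n$ with $c_2$ small. Since $r_n\le(D/n)^{1/2}$, the restriction on $D$ implies the hypotheses of Theorem 2. That theorem provides $M$ flows with $\log M\ge c\,c_2^{-\rho/2}nr_n$. The Kullback–Leibler divergence between any two of the corresponding sample distributions is $n\|f-f'\|_{L^2}^2/2\le Cc_2nr_n$. Fano's inequality gives
$$\mathcal R_n\ge\epsilon^2\Big(1-\frac{Cc_2nr_n+\log2}{\log M}\Big).$$
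Because $nr_n\ge1$, the right side is at least $\epsilon^2/2$ for small $c_2$. For $d=1$, the lower bound in part 3 follows in the same way from part 2 of Theorem 2. ♦

## 7. Conclusions

We have determined the entropy exponent and the minimax exponent of residual ReLU networks and neural ODEs with bounded variation and fixed state dimension. They equal the exponents of one hidden layer, although depth and width are unrestricted. The state dimension does increase capacity. For $d\geq3$, it multiplies the entropy by $D^{d/(d+3)}$ in the range of Theorem 2.

Several questions are not settled here. Can the logarithms be removed? What is the entropy when $D$ exceeds a small power of $1/\epsilon$, where Theorem 2 no longer matches Theorem 1? For $d=2$, what is the sharp dependence on $D$, and does the pruning rate hold for the output? Finally, the estimator in Theorem 4 searches a net, and we make no claim that gradient descent attains its rate.

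## References

[1] A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, *IEEE Trans. Inform. Theory* 39, 1993.

[2] A. R. Barron and J. M. Klusowski, Complexity, statistical risk, and metric entropy of deep nets using total path variation, arXiv:1902.00800.

[3] E. M. Bronshtein, ε-entropy of convex sets and functions, *Siberian Math. J.* 17, 1976.

[4] R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* 10, 1974.

[5] W. E, C. Ma and Q. Wang, Rademacher complexity and the generalization error of residual networks, *Commun. Math. Sci.* 18, 2020.

[6] W. E, C. Ma and L. Wu, The Barron space and the flow-induced function spaces for neural network models, *Constr. Approx.* 55, 2022.

[7] W. E and S. Wojtowytsch, On the Banach spaces associated with multi-layer ReLU networks, arXiv:2007.15623.

[8] W. E, M. Hutzenthaler, A. Jentzen and T. Kruse, Multilevel Picard iterations for solving smooth semilinear parabolic heat equations, *Partial Differ. Equ. Appl.* 2, 2021.

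[9] M. B. Giles, Multilevel Monte Carlo path simulation, *Oper. Res.* 56, 2008.

[10] S. Heinrich, Monte Carlo complexity of global solution of integral equations, *J. Complexity* 14, 1998.

[11] M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen and P. von Wurstemberger, Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations, *Proc. R. Soc. A* 476, 2020.

[12] W. Kang and Q. Gong, Neural network approximations of compositional functions with applications to dynamical systems, arXiv:2012.01698.

[13] S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, *SIAM J. Comput.* 44, 2015.

[14] Y. Makovoz, Random approximants and neural networks, *J. Approx. Theory* 85, 1996.

[15] P. Marion, Generalization bounds for neural ordinary differential equations and deep residual networks, *NeurIPS*, 2023.

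[16] J. Matoušek, Improved upper bounds for approximation by zonotopes, *Acta Math.* 177, 1996.

[17] J. Nakhleh and R. D. Nowak, Deep neural variation spaces: a unifying perspective on depth and complexity, arXiv:2607.05546.

[18] R. Parhi and R. D. Nowak, What kinds of functions do deep neural networks learn? Insights from variational spline theory, *SIAM J. Math. Data Sci.* 4, 2022.

[19] R. Parhi and R. D. Nowak, Near-minimax optimal estimation with shallow ReLU neural networks, *IEEE Trans. Inform. Theory* 69, 2023.

[20] M. Rudelson and R. Vershynin, Hanson–Wright inequality and sub-Gaussian concentration, *Electron. Commun. Probab.* 18, 2013.

[21] J. Schmidt-Hieber, Nonparametric regression using deep neural networks with ReLU activation function, *Ann. Statist.* 48, 2020.

[22] J. W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285.

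[23] J. W. Siegel and J. Xu, Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks, *Found. Comput. Math.* 24, 2024.
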